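\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Deduction That Discourages Adaptive\\ Pool Block Withholding Attacks in Bitcoin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open mining pool can be attacked by a rival who collects its wages and withholds its blocks. Chen, Li, Shan, Sun and Zhang showed that this does not pay if every pool deducts a fraction of its reward, equal to the power share of the largest pool, as a bonus for the finder of the block. In their game a withheld block is thrown away.

We let the attacker keep the block, mine on it, release it at any time and move her power adaptively. We use the usual model of selfish mining, with a fixed block reward, no accidental forks and tie-breaking parameter $\gamma$. Wages are paid per share, or proportionally at the time a block is found. For any number of pools, we give a necessary and sufficient condition for honest mining to be a Nash equilibrium. Against a rival of power $p$, an unconditional bonus must be at least $p/((1-\gamma)(1-2p))$, and this is exact for $p\le 0.3$. If the bonus is forfeited whenever the block has a competitor, the exact deduction falls to $p+p^3/(1-2p)$, provided that no attack without infiltration pays. No rule with non-negative payments can guarantee newcomers a higher wage and keep the equilibrium. If managers can also reliably veto delayed blocks, the exact deduction is $p$, under the same proviso.
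\end{abstract}

\section{Introduction}

Bitcoin pays a reward for every block on its longest chain. A small miner finds blocks very rarely, so most miners work in \emph{mining pools}, which measure work by partial solutions and pay a steady wage for it. A member can submit partial solutions and keep back the full ones \cite{rosenfeld}. Eyal \cite{eyal} showed that one pool profits by doing this to another, which is the \emph{pool block withholding attack (PBW attack)}. Under proportional rewards, honest mining is therefore not an equilibrium.

Chen, Li, Shan, Sun and Zhang \cite{chen} analysed a remedy that needs no change to the protocol. Each pool shares only a fraction $\alpha$ of its reward among its members and awards the deducted fraction $1-\alpha$ to the finder of the block. They proved that no-pool-attacks is a Nash equilibrium once every deduction is at least the power share of the largest pool. The size of the deduction matters. A bonus of $\delta$ is a lottery with $\delta^2$ times the variance of solo mining, so a large bonus defeats the purpose of the pool.

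The game in \cite{chen} is static, and its infiltrators destroy the blocks they find. But a withheld block is valid and has other uses. Kwon et al.\ \cite{kwon} release it to fork the chain, and they leave a cheap and efficient defence as an open problem. Stronger variants have followed \cite{gao,tpaw}. The infiltrator also knows the hash of the block, so she can grow a private chain on it. This is selfish mining \cite{es} in which the victim pool bears most of the risk of the first block. A defence against one attack on this list may fail against the next, and so we ask:

\begin{quote}\em
Which reward rules discourage every way of using a withheld block, and how small can their deduction be?
\end{quote}

\subsection{Main Contributions}

We answer this question in a game that joins the pools of \cite{chen} with the block tree of \cite{es,ssz}. The block reward is fixed, there are no accidental forks, and a fraction $\gamma$ of the honest power follows a block that is released to tie with a new honest block. Wages satisfy two conditions given in Section~\ref{sec:model}. The deviator is one pool or one coalition, of power $p$, and may use any randomized, history-dependent strategy. Except in the last item, she can release a withheld pool block whenever she likes.

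\begin{itemize}
\item We characterize when honest mining is an equilibrium, for any number of pools with different deductions and bonuses (Theorem~\ref{thm:main}). The condition is one inequality for each pool that the deviator can enter, and one that rules out attacks without infiltration. It has a closed form for $p\le 0.3$.

\item The deduction of \cite{chen} is never enough in this game. An unconditional bonus must be at least $\frac{p}{(1-\gamma)(1-2p)}$, and this is exact for $p\le0.3$ (Corollary~\ref{cor:plain}).

\item A small change repairs the rule: \emph{pay no bonus for a block that has a competitor at its height, even if the block wins.} Whenever attacks without infiltration do not pay, the exact deduction becomes $p+\frac{p^3}{1-2p}$, which does not depend on $\gamma$ (Corollary~\ref{cor:forfeit}). No rule with non-negative payments can guarantee newcomers a higher wage and keep the equilibrium (Theorem~\ref{thm:lower}).

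\item If every manager can reliably veto a block once a competitor exists, and attacks without infiltration do not pay, the exact deduction is $p$ (Theorem~\ref{thm:veto}). With such a veto, the guarantee of \cite{chen} extends to all adaptive strategies.
\end{itemize}

Table~\ref{tab} compares these deductions. For example, against a rival with $20\%$ of the power and $\gamma=1/2$, forfeiture lowers the deduction from $67\%$ to about $21\%$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$p$ & static game \cite{chen} & unconditional, $\gamma=0$ & unconditional, $\gamma=\frac12$ & forfeiture\\ \hline
0.10 & 0.100 & 0.125 & 0.250 & 0.101\\
0.20 & 0.200 & 0.333 & 0.667 & 0.213\\
0.25 & 0.250 & 0.500 & 1.000 & 0.281\\
0.30 & 0.300 & 0.750 & none suffices & 0.368
\end{tabular}
\caption{Deductions against a rival of power $p$, rounded. The last column requires $p\le\frac{1-\gamma}{3-2\gamma}$, since otherwise selfish mining pays whatever the pools do.}
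\label{tab}
\end{table}

\subsection{Related Works}

Block withholding was described by Rosenfeld \cite{rosenfeld}, and its profitability was established in \cite{courtois,eyal,luu}. The equilibria of the static two-pool game are studied in \cite{as,wang}. The finder's bonus is an old idea. It is discussed by Eyal \cite{eyal} and analysed by Bag and Sakurai \cite{bag} and by Chen et al.\ \cite{chen}, whose model is our starting point. Schrijvers et al.\ \cite{schrijvers} design reward functions under which the members of a single pool report promptly. Other defences change the proof of work itself \cite{rosenfeld,lerner}.

The closest attack to ours is fork after withholding \cite{kwon}. There the attacker drops the withheld block when she finds a block of her own, whereas ours builds on it. Kwon et al.\ also consider a bonus as a partial defence against their attack. Gao et al.\ \cite{gao} add power adjusting, and Doger and Ulukus add deadlines \cite{tpaw} and treat pay-per-share pools \cite{allout}. Another combination of selfish mining and withholding appears in \cite{dong}. These works analyse particular families of attacks. We know of no earlier determination of the deduction needed against all strategies.

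For a miner who does not infiltrate, Eyal and Sirer \cite{es} showed that selfish mining pays when $p>\frac{1-\gamma}{3-2\gamma}$. The threshold against general strategies is bounded analytically in \cite{kiayias} and computed to high precision in \cite{ssz,sakurai,lee}. We borrow several ideas from this line. Comparing revenue with $p$ times the chain length is from \cite{ssz}, and potential functions are used in \cite{kiayias,sakurai}. Our attack applies the strategy of \cite{es} to a block of the victim, with a catch-up phase as in stubborn mining \cite{nayak}. Lee \cite{lee} discusses such a phase as an optimal stopping problem.

\section{Model}\label{sec:model}

The total mining power and the block reward are both $1$. There are $n\ge2$ open pools with powers $m_1,\dots,m_n\in(0,\frac12)$, and any remaining power is honest. As in \cite{chen}, each manager controls her miners and maximizes their total income. \emph{Honest mining} means infiltrating nobody, extending the longest public chain and publishing at once.

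To decide whether honest mining is a Nash equilibrium, we need only describe the game with one \emph{deviator}. Let $p\in(0,\frac12)$ be her power, let $q=1-p$, and let $J$ be the set of pools that she can infiltrate. For manager $i$ we have $p=m_i$, and $J$ consists of all other pools. Our theorems hold for any $p$ and $J$, so they also cover coalitions and closed pools.

\paragraph{Mining.}
The blocks form a tree whose root has height $0$. Let $H$ be the largest height of a public block. Each round $t=1,2,\dots$ has three steps.
\begin{enumerate}
\item The deviator sends power $x_j^t\ge0$ to each pool $j\in J$, where it works on the block which that pool is extending. The rest of her power mines \emph{solo}, on any blocks she likes, public or not.
\item One block is found, by a uniformly random unit of power. With probability $q$ it is an \emph{honest block} and becomes public. Otherwise it is a \emph{solo block} or an \emph{infiltration block} of the deviator, and she holds it.
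\item The deviator publishes any set of her blocks, together with their ancestors, in an order of her choice.
\end{enumerate}
Everybody else extends the first published block of height $H$, with the usual exception \cite{es,ssz}. If the block of a round is honest, and in the same round the deviator publishes a block of equal height and none higher, then a fraction $\gamma\in[0,1]$ of the honest power extends her block until $H$ next increases. Publishing several such blocks does not raise this total.

The \emph{main chain} $C_T$ after round $T$ ends in the first published block of height $H$. Its length is $L_T=H$. All blocks off the main chain, published or not, are \emph{orphans}.

Step 3 lets the deviator release an infiltration block at will. She can do so if she knows the body of the block, or if the manager relays every valid block. Section~\ref{sec:veto} treats the opposite assumption.

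\paragraph{Rewards.}
Pool $j$ has a wage rate $\alpha_j\in[0,1]$ and a \emph{deduction} $\delta_j=1-\alpha_j$. Its wages are non-negative and have two properties.
\begin{description}
\item[(W1) Work is not overpaid.] For every strategy and every $T$, the deviator's expected wages from pool $j$ up to round $T$ are at most $\alpha_j\,\E\sum_{t\le T}x_j^t$.
\item[(W2) Newcomers are paid.] There is a constant $K$ such that the following holds, uniformly over the earlier history. Suppose the deviator is honest for $2K+1$ rounds, except that she sends power $\varepsilon$ to pool $j$ in the middle round. Given that this power finds no block, she is paid at least $(\alpha_j-o(1))\varepsilon$ in expectation by the end of these rounds, as $\varepsilon\to0$. She keeps this wage as long as the blocks of these rounds stay on the main chain.
\end{description}
\emph{Pay-per-share} pays $\alpha_jx_j^t$ in round $t$ and clearly has both properties. The \emph{proportional rule} of \cite{chen}, applied block by block, pays her $\alpha_jx_j^t/(m_j+x_j^t)$ for a main-chain block found in pool $j$ in round $t$. The pool finds a block with probability $m_j+x_j^t$, which gives (W1), and (W2) holds with $K=0$. Here the split is fixed when the block is found. Rules that fix it at release can violate (W1), which is what power adjusting exploits \cite{gao}, and our sufficiency results do not cover them.

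The finder of a main-chain block of pool $j$ also gets a \emph{bonus}. It is $\beta_j$ if no other public block has the same height, and $c_j$ otherwise, where
\[
0\le c_j\le\beta_j\le\delta_j .
\]
Whatever is left of the deduction is not paid to the members. The \emph{unconditional bonus} of \cite{chen} is $c_j=\beta_j=\delta_j$. The \emph{forfeiture rule} is $c_j=0$ and $\beta_j=\delta_j$.

We treat solo mining as a pool $0$ with $\alpha_0=0$ and $\delta_0=\beta_0=c_0=1$. The \emph{type} of a block $b$ of the deviator is the pool $j\in J\cup\{0\}$ in which she found it, and we write $\delta_b,c_b$ for $\delta_j,c_j$.

\paragraph{Utility.}
Let $R_T$ be the sum of the deviator's wages and bonuses, including her solo rewards, evaluated on $C_T$. Difficulty adjustment fixes the growth rate of the main chain, so her utility is
\[
U=\limsup_{T\to\infty}\frac{\E R_T}{\E L_T}.
\]
Honest mining gives $U=p$. It is a \emph{best response} if no strategy gives more. All our results also hold with $\liminf$ in place of $\limsup$.

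Throughout we write $\lambda=pq/(1-2p)$ and use the identities
\begin{equation}\label{eq:lambda}
p\lambda+pq\;=\;q\lambda\;=\;p+\frac{p^3}{1-2p}.
\end{equation}

\section{The Deduction Is at Least $p+p^3/(1-2p)$}\label{sec:lower}

We begin with a lower bound that does not depend on the form of the bonus.

\begin{theorem}\label{thm:lower}
Let pool $j\in J$ use any reward rule with non-negative payments that satisfies (W2) with rate $\alpha_j$. If honest mining is a best response, then
\[
1-\alpha_j\;\ge\;p+\frac{p^3}{1-2p}.
\]
\end{theorem}

We prove a more precise statement, which is needed in Section~\ref{sec:main}. It involves the following \emph{catch-up problem}. A player has a pot $M\ge0$ and an integer deficit $d\ge0$, and may quit before any step. In a step, with probability $q$ the deficit grows by one. With probability $p$ she finds a block. If $d=0$, she then wins the pot and stops. If $d\ge1$, she pays $q$ and moves to $(M+1,d-1)$. Her optimal value with at most $k$ steps is given by $G_0=0$ and
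\begin{equation}\label{eq:G}
\begin{split}
G_{k+1}(M,d)&=\max\{0,\;pA_k(M,d)+qG_k(M,d+1)\},\\
A_k(M,d)&=\begin{cases}M,&d=0,\\ G_k(M+1,d-1)-q,&d\ge1.\end{cases}
\end{split}
\end{equation}

\begin{lemma}\label{lem:attack}
Suppose pool $j\in J\cup\{0\}$ makes non-negative payments, satisfies (W2), and pays the finder of every main-chain block a bonus of at least $c\ge0$. If honest mining is a best response, then for every $k\ge0$,
\[
\delta_j\;\ge\;q\lambda+c-q^2(1-\gamma)\bigl(c-G_k(c,1)\bigr).
\]
\end{lemma}

\begin{proof}
The deviator repeats the following cycle. She is honest for $K$ rounds. For one round she then sends power $\varepsilon$ to pool $j$ and is honest with the rest. If this power finds a block $b$, she plays the episode below. She ends the cycle with $K$ honest rounds.

In the episode she withholds $b$ and mines on it solo with all her power. Let $O$ be the number of orphans that the episode creates, and let $O'$ be the number of her own orphans other than $b$. Put
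\[
V=c\cdot\mathbf 1[b\text{ ends on the main chain}]+pO-O'.
\]

\emph{Case 1: she finds the next block}, with probability $p$. Her private chain leads by two. She extends it until the lead falls to one, and then publishes it. The lead is a random walk with drift $-(1-2p)$, so this takes $1/(1-2p)$ rounds in expectation. On average $q/(1-2p)$ honest blocks are found in that time, and all are orphaned. The conditional mean of $V$ is $c+\lambda$.

\emph{Case 2: the next block is honest}, with probability $q$. She publishes $b$ and mines on it for another round. With probability $1-q(1-\gamma)$ the new block extends $b$. It is published, the episode ends, and $V=c+p$.

Otherwise her branch is one block behind. She keeps extending it privately, following an optimal $k$-step policy for the catch-up problem from $(c,1)$. She publishes the branch if it becomes strictly longest, and abandons it if the policy quits or runs out of steps. Let $a$ be the number of blocks that she finds while strictly behind. If she abandons the branch, then $O=1+a$ and $O'=a$, so $V=p-qa$. If she wins, then $1+a$ honest blocks are orphaned, so $V=p-qa+(c+a)$. In both events $V-p$ is her payoff in the catch-up problem, whose mean is $G_k(c,1)$.

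Combining the cases and using \eqref{eq:lambda},
\begin{align*}
\E V&=p(c+\lambda)+q\Bigl[c+p-q(1-\gamma)\bigl(c-G_k(c,1)\bigr)\Bigr]\\
&=q\lambda+c-q^2(1-\gamma)\bigl(c-G_k(c,1)\bigr).
\end{align*}

A cycle has a random length $\theta$ with finite mean. By Wald's identity she finds $p\,\E\theta$ blocks in it on average. Each of them earns $1$, except for $b$ and the $O'$ orphans. An episode occurs with probability $\varepsilon$, and by (W2) her expected wage is at least $\alpha_j\varepsilon-o(\varepsilon)$. The main chain grows by $\theta$ minus the number of orphans. Hence the expected revenue of a cycle, minus $p$ times its expected chain growth, is at least
\begin{equation}\label{eq:cycle}
\alpha_j\varepsilon-\varepsilon+\varepsilon\,\E V-o(\varepsilon)=\varepsilon(\E V-\delta_j)-o(\varepsilon).
\end{equation}
If $\E V>\delta_j$, fix $\varepsilon$ so small that this is positive. The block processes of different cycles are independent and identically distributed, the wage bound holds given any past, and no cycle orphans the main chain of an earlier one. The renewal-reward theorem gives $\liminf_T\E[R_T-pL_T]/T>0$. As $L_T\le T$, we get $U>p$.
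\end{proof}

Theorem~\ref{thm:lower} is the case $c=0$, $k=0$, by \eqref{eq:lambda}.

\paragraph{Remark.}
Destroying a block is worth $p$ to the attacker, because it lowers the difficulty. Building on it is worth $p^3/(1-2p)$ more. She collects both amounts outside the pool, so no refusal of payment can take them away.

\section{The Exact Condition for Equilibrium}\label{sec:main}

We now show that the attacks of Lemma~\ref{lem:attack} are the only ones a designer needs to check. For $p\le\frac13$, Lemma~\ref{lem:G} below shows that $G=\lim_kG_k$ is finite. Put $g(c)=G(c,1)$ and
\[
\phi(c)=p+\frac{p^3}{1-2p}+c-q^2(1-\gamma)\bigl(c-g(c)\bigr).
\]
Call $p$ \emph{solo-safe} if $p\le\frac13$ and $\phi(1)\le1$.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, honest mining is a best response if and only if $p$ is solo-safe and
\[
\delta_j\ge\phi(c_j)\qquad\text{for every } j\in J.
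\]
In that case every strategy satisfies $\E R_T\le p\,\E L_T+\lambda$ for all $T$. If $p\le0.3$, then $g=0$ on $[0,1]$.
\end{theorem}

Taking $J=\emptyset$ shows that solo-safety means exactly that no attack without infiltration pays. No pool rule can remove this requirement. For $p\le 0.3$ it is the familiar bound $p\le\frac{1-\gamma}{3-2\gamma}$ of \cite{es}.

Let $\mu_j=\max_{i\ne j}m_i$ be the power of the largest rival of pool $j$.

\begin{corollary}\label{cor:plain}
If all pools pay unconditional bonuses, honest mining is a Nash equilibrium only if
\[
(1-\gamma)\,\delta_j\ge\frac{\mu_j}{1-2\mu_j}\qquad\text{for every pool } j.
\]
If every $m_i\le0.3$, this is also sufficient. The choice $\delta_j=\max_im_i$ for all $j$ never gives an equilibrium.
\end{corollary}

\begin{proof}
Necessity is Lemma~\ref{lem:attack} with $c=\delta_j$, $k=0$ and $p=\mu_j$. The last statement follows, since some pool has $\mu_j=\max_im_i$. When $g=0$, the inequality $\delta\ge\phi(\delta)$ reads $(1-\gamma)\delta\ge p/(1-2p)$. The right side increases with $p$, so the hypothesis gives $\delta_j\ge\phi(\delta_j)$ against each manager $i\ne j$. It also gives solo-safety of each $m_i$, because $n\ge2$ and $\delta_j\le1$.
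\end{proof}

\begin{corollary}\label{cor:forfeit}
If all pools use the forfeiture rule, honest mining is a Nash equilibrium if and only if every $m_i$ is solo-safe and
\[
\delta_j\ge\mu_j+\frac{\mu_j^3}{1-2\mu_j}\qquad\text{for every pool } j.
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:G}(i) gives $g(0)=0$. So $\phi(0)=p+p^3/(1-2p)$, which increases with $p$.
\end{proof}

Thus forfeiture attains the bound of Theorem~\ref{thm:lower}. Partial forfeiture does not, since $\phi(c)\ge\phi(0)+(1-q^2)c$. With proportional wages, a forfeiting pool never pays out more than it earns, and in equilibrium it pays out everything.

\subsection{Notations and Proof Ideas of Theorem~\ref{thm:main}}

The deviator may hold many branches at once, made of blocks from many pools. We do not try to reduce her strategies to a normal form. We keep a \emph{ledger} that overestimates her gain on every sample path, and then show that the ledger plus a potential is a supermartingale.

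A block of the deviator is \emph{early} if its height exceeds $H$ at the moment it is found, and \emph{late} otherwise. The following facts are immediate from the model.
\begin{itemize}
\item Infiltration blocks are early, so late blocks are solo.
\item There is at most one honest block at each height.
\item Neither the parent of an honest block nor the last block of $C_T$ is late.
\end{itemize}

The \emph{lead} $\ell\ge0$ is the largest height of any block minus $H$. A height is \emph{contested} if it has both an honest block and an early block. This happens exactly when the honest block is found while $\ell\ge1$.

If there are early blocks at height $h$, let $j(h)$ be the type of the one with the largest $c_b$, choosing the oldest if there are several. This type can change only while $h>H$.

When an honest block is found while $\ell=1$, the game is in a \emph{tie} until the next block is found. During a tie $\ell=0$, and the height $h=H$ is contested. The tie ends in a \emph{defeat at $h$} if the next block is honest and its parent is not a block $b$ of the deviator with $c_b>0$. Whatever she does, a defeat has probability at least $q(1-\gamma)$.

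The potential has two parts. One prices the lead and the ties. The other prices all attempts to catch up with late blocks, and uses the function $G$.

\begin{lemma}\label{lem:G}
Let $p\le\frac13$ and $\rho=p/q$. The limits $G=\lim_kG_k$ and $A=\lim_kA_k$ are finite and satisfy \eqref{eq:G} with the subscripts removed. Moreover:
\begin{enumerate}
\item[(i)] $0\le G(M,d)\le M\rho^{d+1}$. In particular $G(0,d)=0$ and $g(c)\le c$.
\item[(ii)] $G$ is non-decreasing in $M$ and non-increasing in $d$.
\item[(iii)] $p\max\{0,A(M,d)-G(M,d)\}+q\bigl(G(M,d+1)-G(M,d)\bigr)\le0$.
\item[(iv)] If $p\le0.3$, then $g(c)=0$ for all $c\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The recursion is monotone and $G_1\ge G_0$, so $G_k$ is non-decreasing in $k$. Note that $\rho\le\frac12<q$. The bound (i) holds for every $G_k$ by induction, because $pM+qM\rho^2=M\rho$ and, for $d\ge1$,
\[
p\bigl((M+1)\rho^d-q\bigr)+qM\rho^{d+2}=M\rho^{d+1}+p(\rho^d-q)\le M\rho^{d+1}.
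\]
So the limits are finite and satisfy the recursion.

Part (ii) also holds for every $G_k$ by induction. The only step that is not immediate is $A_k(M,1)\le A_k(M,0)$, and it follows from $A_k(M,1)\le(M+1)\rho-q\le M$. Part (iii) follows from (ii) if $A(M,d)\le G(M,d)$, and from the recursion otherwise.

For (iv), first let $p=0.3$, so that $\rho=3/7$. We use the following observation.
\begin{equation}\label{eq:zero}
\text{If $d\ge1$ and $G(M+1,d-1)\le q$, then $G(M,d)=0$.}
\end{equation}
Indeed, in that case $G(M,d)\le qG(M,d+1)\le qG(M,d)$. By (i), $G(4,2)$ and $G(3,1)$ are below $0.7$, so $G(3,3)=G(2,2)=0$. Also $G(4,1)\le36/49<0.735$. The recursion now gives, in turn,
\begin{align*}
G(3,2)&\le0.3\cdot0.035=0.0105,\\
G(4,0)&\le1.2+0.7\cdot0.735=1.7145,\\
G(3,1)&\le0.3\cdot1.0145+0.7\cdot0.0105<0.32,\\
G(3,0)&\le0.9+0.7\cdot0.32=1.124,\\
G(2,1)&\le0.3\cdot0.424<0.13,\\
G(2,0)&\le0.6+0.7\cdot0.13<0.7.
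\end{align*}
By \eqref{eq:zero}, $G(1,1)=0$, and (ii) gives $g=0$ on $[0,1]$.

Now let $p<0.3$, and write $\bar G,\bar A$ for the functions at $0.3$. We show $G_k\le\bar G$ by induction. The hypothesis and $q\ge0.7$ give $A_k\le\bar A$, so
\[
pA_k(M,d)+qG_k(M,d+1)\le p\bar A(M,d)+(1-p)\bar G(M,d+1).
\]
The right side is affine in $p$. It is at most $\bar G(M,d)$ at $p=0$ by (ii), and at $p=0.3$ by the recursion. Hence $G_{k+1}\le\bar G$.
\end{proof}

\subsection{The Ledger}

In this subsection we assume the condition of Theorem~\ref{thm:main}. That is, $p\le\frac13$ and $\delta_j\ge\phi(c_j)$ for all $j\in J\cup\{0\}$. For each such $j$ put
\[
\tau_j=\min\bigl\{\lambda,\;q(1-\gamma)(c_j-g(c_j))\bigr\},\qquad \kappa_j=q(\lambda-\tau_j).
\]
Both numbers lie in $[0,\lambda]$, and
\begin{equation}\label{eq:const}
\delta_j\ge p,\qquad \delta_j\ge\kappa_j+c_j.
\end{equation}
The first inequality holds because $\phi\ge q\lambda\ge p$. The second is $\delta_j\ge c_j$ if $\tau_j=\lambda$, and is $\delta_j\ge\phi(c_j)$ otherwise.

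Fix $T$ and give each block $b$ found in the first $T$ rounds a score:
\[
y(b)=\begin{cases}
0,&\text{$b$ is honest and on $C_T$},\\
p,&\text{$b$ is an honest orphan},\\
\mathrm{bonus}(b)-\delta_b,&\text{$b$ is the deviator's and on $C_T$},\\
p-\delta_b,&\text{$b$ is an orphan of the deviator}.
\end{cases}
\]
Every block of the deviator has $y(b)\le0$. A solo block scores $0$ on the main chain and $-q$ off it. Let $Y_T=\sum_by(b)$.

\begin{lemma}\label{lem:score}
$\E[R_T-pL_T]\le\E Y_T$.
\end{lemma}

\begin{proof}
The expected number of blocks that she finds in pool $j$ is $\E\sum_{t\le T}x_j^t$. So by (W1) her expected wages are at most $\E\sum_b(1-\delta_b)$, where $b$ ranges over her blocks. She finds $pT$ blocks in expectation, and therefore
\[
\E R_T\le pT+\E\sum_b\bigl(\mathrm{bonus}(b)-\delta_b\bigr),
\]
where orphans have bonus $0$. Finally, $T-L_T$ is the number of orphans.
\end{proof}

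We group the late blocks into \emph{races}. Race $h$ is created when $H$ first exceeds $h$. It has a set of \emph{open} blocks, initially empty, and a \emph{prize} $z_h$. The prize is $c_{j(h)}$ if the race is created by a defeat at $h$, and $0$ otherwise. Let $a_h$ be the largest height of an open block of the race minus $h$, with $a_h=0$ if there is none. The pot and the deficit of the race are
\[
M_h=z_h+a_h,\qquad d_h=H-h-a_h\ge0.
\]
Races evolve by two rules.
\begin{itemize}
\item A new late block with parent $v$ becomes open. It joins the race of $v$ if $v$ is open. Otherwise it joins race $h$, where $h$ is the height of $v$.
\item If a new early block has a parent that is open in race $h$, then race $h$ is \emph{won}. This requires $d_h=0$. All its open blocks become \emph{closed}, and $z_h$ and $a_h$ are reset to $0$. The race may receive new blocks later.
\end{itemize}
The ledger $Z$ starts at $0$ and receives four kinds of entries:
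\begin{description}
\item[(E1)] $p-\kappa_{j(h)}$ when height $h$ becomes contested;
\item[(E2)] $-c_{j(h)}$ at a defeat at $h$;
\item[(E3)] $-q$ when a late block is found;
\item[(E4)] $M_h$, taken before the reset, when race $h$ is won.
\end{description}

\begin{lemma}\label{lem:ledger}
$Y_T\le Z_T$ on every sample path.
\end{lemma}

\begin{proof}
Let $Y(h)$ be the total score at height $h$, and let $n_h$ be the number of late blocks there. Let $e_h=1$ if $C_T$ has a late block at height $h$, and $e_h=0$ otherwise. The late blocks at height $h$ score $-qn_h+qe_h$ in total.

Suppose $h$ is not contested. Early blocks score at most $0$. An honest block at this height has no early competitor, so it is an orphan only if $e_h=1$. Hence
\[
Y(h)\le-qn_h+e_h.
\]

Suppose $h$ is contested. Let $w_h=c_b$ if $C_T$ has an early block $b$ at height $h$, and $w_h=0$ otherwise. Such a block has a public competitor, so its bonus is $c_b$. Whether the block of $C_T$ is honest, late or early, the definition of $y$ gives
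\[
Y(h)=-qn_h+e_h+w_h+\sum_{b\text{ early at }h}(p-\delta_b).
\]
All terms of the sum are non-positive. Keeping one of type $j(h)$ and using \eqref{eq:const},
\[
Y(h)\le-qn_h+e_h+(p-\kappa_{j(h)})-(c_{j(h)}-w_h).
\]
The last bracket is non-negative by the choice of $j(h)$. Call a defeat at $h$ \emph{reversed} if $w_h>0$. At any other defeat the bracket equals $c_{j(h)}$. Summing over $h$, we see that $Y_T$ is at most the sum of the entries (E1)--(E3) plus
\begin{equation}\label{eq:rest}
\sum_he_h+\sum_{\text{reversed defeats at }h}c_{j(h)}.
\end{equation}
It remains to show that the entries (E4) cover \eqref{eq:rest}.

We claim that every late block $b$ of $C_T$ is closed by the end of round $T$, and argue by downward induction on its height. The block $b$ has a child $b'$ on $C_T$, and $b'$ is not honest. If $b$ was already closed when $b'$ was found, we are done. If not, and $b'$ is early, then $b'$ won the race of $b$ and closed it. If $b'$ is late, it joined the race of $b$. By induction $b'$ has since been closed, and $b$ was closed with it. This proves the claim.

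A win of race $h$ closes blocks only at heights $h+1,\dots,h+a_h$, so it closes at most $a_h$ blocks of $C_T$. Thus the parts $a_h$ of the entries (E4) cover $\sum_he_h$.

Now take a reversed defeat at $h$, and let $b$ be the early block of $C_T$ at height $h$, so that $c_b>0$. The defeat raised $H$ to $h+1$, so $b$ has a child $b'$ on $C_T$. The honest block of height $h+1$ does not extend $b$, by the definition of a defeat. No block of height $h+1$ existed before it, since $\ell=0$ in a tie. Hence $b'$ is late. Its parent is not open, so it joined race $h$. By the claim, race $h$ has been won, and its first win paid the prize $c_{j(h)}$. Thus the parts $z_h$ of the entries (E4) cover the second sum in \eqref{eq:rest}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The last statement of the theorem is Lemma~\ref{lem:G}(iv).

\paragraph{Necessity.}
Lemma~\ref{lem:attack} with $j=0$, $c=1$ and $k=0$ gives $p/(1-2p)\le1-\gamma$, so $p\le\frac13$. Now apply it to each $j\in J\cup\{0\}$ with $c=c_j$, and let $k\to\infty$. This gives $\delta_j\ge\phi(c_j)$.

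\paragraph{Sufficiency.}
Define the potentials
\[
\Phi=\sum_{h<H}G(M_h,d_h),\qquad
\Psi=\begin{cases}
-\tau_{j(H)}&\text{in a tie},\\
\lambda(\ell-1)-\kappa_{j(H+1)}&\text{if }\ell\ge2,\\
0&\text{otherwise}.
\end{cases}
\]
For $\ell\ge2$ we have $\lambda(\ell-2)\le\Psi\le\lambda(\ell-1)$. We show that $Z+\Phi+\Psi$ is a supermartingale under every strategy.

\emph{Publishing.} Step 3 makes no ledger entry, and it affects the potentials only if it raises $H$. In that case deficits grow and the new races have pot $0$, so $\Phi$ does not increase. There is no tie, and the lead falls from some $\ell\ge1$. So the new value of $\Psi$ is at most $\lambda\max\{0,\ell-2\}$, which is at most the old value.

It remains to treat step 2. We condition on the history and on the deviator's allocation of power.

\emph{Existing races.} Fix an existing race, in state $(M,d)$. Consider its term of $\Phi$ together with its entries (E3) and (E4). An honest block changes this quantity by $G(M,d+1)-G(M,d)$. A block of the deviator that wins the race, or that increases $a_h$, changes it by exactly $A(M,d)-G(M,d)$. Any other block of hers changes it by $-q$ or $0$. By Lemma~\ref{lem:G}(iii), the expected change is at most $0$.

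\emph{Everything else.} Let $\Delta$ be the sum of the new entries (E1) and (E2), the change in $\Psi$, and the term of $\Phi$ for a newly created race. The last term is $g(c_{j(h)})$ at a defeat at $h$, and $0$ otherwise. There are four cases.

\begin{description}
\item[Case 1: $\ell=0$ and there is no tie.] No entry is made, and afterwards $\ell\le1$ and there is no tie. So $\Delta=0$.

\item[Case 2: there is a tie.] Let $j=j(H)$. Whichever block is found, $\Psi$ becomes $0$. A defeat adds $g(c_j)-c_j\le0$, and it has probability at least $q(1-\gamma)$. So
\[
\E\Delta\le\tau_j-q(1-\gamma)\bigl(c_j-g(c_j)\bigr)\le0.
\]

\item[Case 3: $\ell=1$.] Let $j=j(H+1)$. A block of the deviator gives $\Delta=\lambda-\kappa_j\ge0$ if it raises the lead, and $\Delta=0$ otherwise. An honest block starts a tie and gives $\Delta=p-\kappa_j-\tau_j$. By \eqref{eq:lambda},
\[
\E\Delta\le p(\lambda-\kappa_j)+q(p-\kappa_j-\tau_j)=q\lambda-\kappa_j-q\tau_j=0.
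\]

\item[Case 4: $\ell\ge2$.] Let $j=j(H+1)$. A block of the deviator cannot both raise the lead and change $j(H+1)$, so it gives $\Delta\le\lambda$. An honest block makes the entry $p-\kappa_j$ and leaves $\Psi\le\lambda(\ell-2)$, so it gives $\Delta\le p-\lambda$. By \eqref{eq:lambda},
\[
\E\Delta\le p\lambda+q(p-\lambda)=0.
\]
\end{description}

All these quantities are bounded for fixed $T$ and start at $0$. Hence $\E[Z_T+\Phi_T+\Psi_T]\le0$. Since $\Phi\ge0$ and $\Psi\ge-\lambda$, Lemmas~\ref{lem:score} and~\ref{lem:ledger} give
\[
\E[R_T-pL_T]\le\E Z_T\le\lambda .
\]
Every honest block raises $H$, so $\E L_T\ge qT$. Therefore $U\le p$. \qed

\paragraph{Remark.}
A victim pool may prefer its own block in a tie \cite{kwon}. The sufficiency proof uses $\gamma$ only in Case 2, and an honest block that extends a block with $c_b=0$ still counts as a defeat. So the forfeiture rule stays safe however strongly ties favour infiltration blocks, as long as at most a fraction $\gamma$ follows the deviator's solo blocks.

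\section{With a Veto, the Exact Deduction Is $p$}\label{sec:veto}

Say that a pool has a \emph{veto} if its infiltration blocks can be published only while $H$ is below their height. This is a strong assumption. The manager must keep the body of the block secret, refuse stale solutions, and always hear of a competing block before the infiltrator can react to it.

\begin{theorem}\label{thm:veto}
Suppose every pool in $J$ has a veto, and the model is otherwise that of Section~\ref{sec:model}. Then honest mining is a best response if and only if $p$ is solo-safe and $\delta_j\ge p$ for every $j\in J$.
\end{theorem}

\begin{proof}
A veto does not affect Lemma~\ref{lem:attack} for $j=0$, so solo-safety is necessary. For $j\in J$, use the same cycle with an episode that simply discards $b$. Then $V=p$, and \eqref{eq:cycle} shows that $\delta_j\ge p$ is necessary.

For sufficiency we adapt the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:score} is unchanged. An unpublished infiltration block \emph{dies} when $H$ reaches its height, together with all its present and future descendants. Dead blocks stay orphans, so they score at most $0$, and dead solo blocks score $-q$. We delete blocks as they die and enter $-q$ in the ledger for each dead solo block. All other notions refer to living blocks. A living block of height at most $H$ never dies.

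Let $\ell'\le\ell$ be the lead computed without the unpublished infiltration blocks and their descendants. An honest block kills exactly these blocks. So it makes its height contested when $\ell'\ge1$, and we let it start a tie when $\ell'=1$. All living early blocks at a contested height are solo, and solo-safety gives $\tau_0=\lambda$ and $\kappa_0=0$. The proof of Lemma~\ref{lem:ledger} needs the second inequality of \eqref{eq:const} only at contested heights. It therefore applies to the living blocks, and again $Y_T\le Z_T$.

Keep $\Phi$ and the analysis of the races. Put $\Psi=-\lambda$ in a tie, and otherwise
\[
\Psi=\lambda\max\{0,\;\ell'-1,\;\ell-2\}.
\]
A publication that raises $H$ leaves a lead of at most $\ell-1$, so it does not increase $\Psi$. A block of the deviator increases $\Psi$ by at most $\lambda$. Include the entries for dead blocks in $\Delta$. There are three cases.
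\begin{itemize}
\item If $\ell'=0$ and $\ell\le1$, then $\Psi=0$ after the next block. The bound of Case 1 or Case 2 applies.
\item If $\ell=\ell'\ge1$, an honest block gives $\Delta\le p-\lambda$. The bound of Case 4 applies.
\item If $\ell>\ell'$ and $\ell\ge2$, a highest block descends from an unpublished infiltration block. It is solo, because its height is at least $H+2$. An honest block kills it and does not increase $\Psi$, which gives $\Delta\le p-q$. Since $p\le\frac13$,
\[
\E\Delta\le p\lambda-q(1-2p)=\frac{q\bigl(p^2-(1-2p)^2\bigr)}{1-2p}\le0.
\]
\end{itemize}
As before, $\E[R_T-pL_T]\le\lambda$, and so $U\le p$.
\end{proof}

\section{Conclusion and Future Directions}

We determined the deduction that makes honest mining an equilibrium when withheld blocks can be kept, extended and released, in a model with fixed rewards and no accidental forks. An unconditional bonus can be far more expensive than the static game suggests. Provided that attacks without infiltration do not pay, forfeiting the bonus on forked blocks brings the deduction down to $p+p^3/(1-2p)$. This is optimal unless managers can stop the release of a block, and with a full veto the exact value is $p$.

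With network delays, an honest finder would occasionally lose her bonus to an accidental fork, and it would be useful to know the exact deduction in that setting. The same question arises for variable transaction fees, and for a veto that succeeds only with some probability. Finally, we have shown when honest mining is an equilibrium, but not that it is the only one. Chen et al.\ \cite{chen} prove uniqueness for two small pools in the static game, and we do not know whether an analogue holds here for Markov strategies.

\begin{thebibliography}{99}

\bibitem{as} C.~Alkalay-Houlihan and N.~Shah. The pure price of anarchy of pool block withholding attacks in Bitcoin mining. In \emph{AAAI}, 2019.

\bibitem{bag} S.~Bag and K.~Sakurai. Yet another note on block withholding attack on Bitcoin mining pools. In \emph{Information Security}, pages 167--180, 2016.

\bibitem{chen} Z.~Chen, B.~Li, X.~Shan, X.~Sun, and J.~Zhang. Discouraging pool block withholding attacks in Bitcoins. arXiv:2008.06923, 2020.

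\bibitem{courtois} N.~T. Courtois and L.~Bahack. On subversive miner strategies and block withholding attack in Bitcoin digital currency. arXiv:1402.1718, 2014.

\bibitem{tpaw} M.~Doger and S.~Ulukus. Temporary power adjusting withholding attack. arXiv:2604.14135, 2026.

\bibitem{allout} M.~Doger and S.~Ulukus. All-out attack: Optimal block withholding under pay-per-share scheme. arXiv:2607.01209, 2026.

\bibitem{dong} X.~Dong et al. Selfholding: A combined attack model using selfish mining with block withholding attack. \emph{Computers \& Security}, 87, 2019.

\bibitem{eyal} I.~Eyal. The miner's dilemma. In \emph{IEEE Symposium on Security and Privacy}, pages 89--103, 2015.

\bibitem{es} I.~Eyal and E.~G. Sirer. Majority is not enough: Bitcoin mining is vulnerable. In \emph{Financial Cryptography and Data Security}, pages 436--454, 2014.

\bibitem{gao} S.~Gao, Z.~Li, Z.~Peng, and B.~Xiao. Power adjusting and bribery racing: Novel mining attacks in the Bitcoin system. In \emph{ACM CCS}, 2019.

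\bibitem{kiayias} A.~Kiayias, E.~Koutsoupias, M.~Kyropoulou, and Y.~Tselekounis. Blockchain mining games. In \emph{ACM EC}, 2016.

\bibitem{kwon} Y.~Kwon, D.~Kim, Y.~Son, E.~Vasserman, and Y.~Kim. Be selfish and avoid dilemmas: Fork after withholding (FAW) attacks on Bitcoin. In \emph{ACM CCS}, 2017.

\bibitem{lee} S.~Lee. Revisiting optimal selfish mining: Revenue bounds and optimal stationary policies. arXiv:2612.24760, 2026.

\bibitem{lerner} S.~D. Lerner. APoW: Auditable proof-of-work against block withholding attacks. arXiv:2601.02496, 2026.

\bibitem{luu} L.~Luu, R.~Saha, I.~Parameshwaran, P.~Saxena, and A.~Hobor. On power splitting games in distributed computation: The case of Bitcoin pooled mining. In \emph{IEEE CSF}, pages 397--411, 2015.

\bibitem{nayak} K.~Nayak, S.~Kumar, A.~Miller, and E.~Shi. Stubborn mining: Generalizing selfish mining and combining with an eclipse attack. In \emph{IEEE EuroS\&P}, 2016.

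\bibitem{rosenfeld} M.~Rosenfeld. Analysis of Bitcoin pooled mining reward systems. arXiv:1112.4980, 2011.

\bibitem{sakurai} A.~Sakurai, T.~Nakai, and K.~Shudo. Near-tight theoretical bounds for incentive compatibility in Bitcoin mining. arXiv:2607.24415, 2026.

\bibitem{ssz} A.~Sapirshtein, Y.~Sompolinsky, and A.~Zohar. Optimal selfish mining strategies in Bitcoin. In \emph{Financial Cryptography and Data Security}, 2016.

\bibitem{schrijvers} O.~Schrijvers, J.~Bonneau, D.~Boneh, and T.~Roughgarden. Incentive compatibility of Bitcoin mining pool reward functions. In \emph{Financial Cryptography and Data Security}, pages 477--498, 2016.

\bibitem{wang} Q.~Wang and Y.~Chen. The tight bound for pure price of anarchy in an extended miner's dilemma game. arXiv:2101.11855, 2021.

\end{thebibliography}
\end{document}
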